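# Extrapolated Anchors for Federated Learning: Optimal Round Complexity under Every Participation Law

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAMD (Wu et al.) finds an $\epsilon$-approximate stationary point in $O(M/(A\epsilon))$ rounds when $A$ of $M$ clients are sampled uniformly. Later methods reduce the factor $M/A$ to $1+\sqrt M/A$, but they do not cover clients that participate unequally or in groups. We determine the round complexity, up to universal constants, for every distribution of the participating set with independent rounds. It is $\Theta(H+\Gamma\delta\Delta/\epsilon)$. Here $H$ is the time needed to meet every client, $\Delta$ is the initial gap, $\delta\le 2L$ measures the dissimilarity of the $L$-smooth clients, and $\Gamma$ is a geometric parameter of the distribution. The upper bound is attained by a new method, FedXAM, which combines extrapolated anchor points with unbiased aggregation weights. The lower bound holds for all randomized first-order methods with any fixed number of local steps. We also give matching bounds under the Polyak–Łojasiewicz (PL) condition, provided some client participates with probability at most $1/2$.

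## 1 Introduction

A federated server hears from only some of its clients in each round. With heterogeneous data, it must compensate for the gradients it does not receive. FedAMD [1] divides this task between *anchors*, which refresh cached gradients, and *miners*, which use the caches to correct their local updates. Its main theorem gives $O(M/(A\epsilon))$ rounds under uniform sampling. Stronger variance reduction replaces $M/A$ by $1+\sqrt M/A$ [2], and local updates replace $L$ by the dissimilarity $\delta$ [3, 4].

These improvements rely on the symmetry of the sampling. In practice, some devices appear far more often than others, and devices in one region appear together. Analyses that allow such patterns, such as [5], pay for the longest absence of a client. This can be polynomially too pessimistic. Suppose that each round draws $\sqrt M$ clients from one of two equal regions, chosen at random. A client is then typically absent for $\sqrt M$ rounds. We show that $O(L\Delta/\epsilon)$ rounds after initialization still suffice, as with full participation.

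We ask for the optimal number of rounds under each participation law separately. The answer depends on how accurately $r$ rounds determine the average of $M$ bounded vectors. If this error is $\rho(r)$, the price of partial participation is $\Gamma=\max\{1,\sup_r r\rho(r)\}$.

| Objective | Method | Participation | Rounds after initialization |
|---|---|---|---|
| Non-convex | FedAMD [1] | uniform | $\frac MA\frac{L\Delta}{\epsilon}$ |
| | DASHA-PP [2] | equal probabilities, equal non-positive correlations | $(1+\frac{\sqrt M}{A})\frac{L\Delta}{\epsilon}$ |
| | FLEDGE [3] (up to logarithms), I-CGM [4] | uniform | $(1+\frac{\sqrt M}{A})\frac{\delta\Delta}{\epsilon}$ |
| | FedSUM [5] | delays at most $\tau_{\max}$ | $\tau_{\max}\frac{L\Delta}{\epsilon}$ |
| | **FedXAM** | **every law** | $\Gamma\frac{\delta\Delta}{\epsilon}$ |
| PL | FedAMD [1] | uniform | $\frac MA\frac{L^2}{\mu^2}\log\frac\Delta\epsilon$ |
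| | FLEDGE [3] (up to logarithms) | uniform | $\frac MA+(1+\frac{\sqrt M}{A})\frac\delta\mu$ |
| | **FedXAM** | **every law** | $(\frac1q+\Gamma\frac\delta\mu)\log\frac\Delta\epsilon$ |

*Table 1: Leading terms with sufficiently large batches and local budgets. The smallest participation probability is $q$.*

**Contributions.**

- **Algorithmically**, we place anchors at predicted future models, on all dyadic time scales. The normalized prediction errors telescope across the scales. We also prove that every participation law admits exactly unbiased weights with error $O(\Gamma/r)$. Together, these facts avoid any logarithmic loss in the number of rounds.
- **Theoretically**, we prove upper and lower bounds that match up to universal constants for each law. The upper bound needs no assumption on the losses beyond those of [1].
- **For specific laws**, we evaluate $\Gamma$. If $A$ clients participate per round with equal probabilities, then $\Gamma\le\sqrt{3M/A}$ under arbitrary correlations. We give closed forms for regional, independent and nested participation.

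## 2 Related Work

**Variance Reduction under Partial Participation.** The bounds in [2, 3, 4] are the closest to ours. For uniform sampling our upper bound recovers their leading term, and we do not claim that special case as new. Tyurin et al. [6] analyze general unbiased samplings, but their method occasionally computes a full gradient. Non-uniform availability is studied in [5, 7] through delays and individual participation probabilities. These quantities do not capture the correlations that affect $\Gamma$.

**Lower Bounds.** Our hard function follows the chain and random-rotation method of Carmon et al. [8]. Peng, Tang and Jia [9] prove that $\Omega(M+\sqrt M L\Delta/\epsilon)$ component queries are necessary for individually smooth finite sums. They spread each hidden direction over all components, behind a smooth gate and a radial map, and we use the same architecture. Our encoding is built from the participation law, and our argument counts rounds regardless of the number of local queries.

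**Borrowed Tools.** Worst-case mean estimation under a known sampling law, and its semidefinite formulation, are due to Chen, Valiant and Valiant [10]. Lemma A.1(a) is a form of their duality. Nested anchors appear in SNVRG [11]. The miner uses the SARAH recursion [12], as in [1, 3, 13]. Lemma B.1 is a discrete, weighted version of the classical square-function estimate for second differences; see [14].

## 3 FedXAM

**Problem Formulation.** We minimize $F=\frac1M\sum_{i=1}^M F_i$ over $\mathbb R^d$, where $M\ge2$ and $F(x_0)-F_*\le\Delta$. Client $i$ holds $n\le\infty$ samples and computes unbiased batch gradients $\nabla f_i(x,\mathcal B)$. As in [1], a batch of size $n$ gives the exact gradient.

The participating sets $S_1,S_2,\dots$ are non-empty, independent and identically distributed, and independent of the batches. Their law is arbitrary and known to the server. Write
$$q_i=\Pr(i\in S_1),\qquad q=\min_i q_i>0,\qquad U_r=S_1\cup\dots\cup S_r .$$

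**Participation Parameters.** A *configuration* is a list $v_1,\dots,v_M$ of vectors of norm at most one in a Hilbert space. Its mean is $\bar v$. Define
$$\rho(r)^2=\sup_v\ \mathbb E\,\mathrm{dist}^2\big(\bar v,\ \mathrm{span}\{v_i:i\in U_r\}\big),\qquad \Gamma=\max\Big\{1,\ \sup_{r\ge1}r\rho(r)\Big\},$$
$$H(\alpha)=\min\{r:\Pr(U_r\ne[M])\le\alpha\}\le\lceil q^{-1}\ln(M/\alpha)\rceil .$$

An *$r$-round rule* is a weight vector $w\in\mathbb R^M$, computed from $S_1,\dots,S_r$ and private randomness, that vanishes outside $U_r$. It is *unbiased* if $\mathbb Ew_i=1/M$ for all $i$. Its error is given by
$$\mathrm{err}(w)^2=\sup_v\ \mathbb E\Big\|\sum_i\big(w_i-\tfrac1M\big)v_i\Big\|^2 .$$

**Algorithm Description.** FedXAM (e**x**trapolated **a**nchors and **m**iners) runs $T$ steps of $\tau=2\lceil5\Gamma\rceil$ rounds each. The model at the start of step $t$ is $x_t$, and $x_t=x_0$ for $t<0$.

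For each level $\ell\ge0$, let $h_\ell=2^{\ell+1}$. Let $\lambda_\ell$ be the largest power of two not exceeding $2^\ell/(\ell+1)$, so that $\lambda_\ell$ divides $\lambda_{\ell+1}$. Put $[t]_\ell=\lambda_\ell\lfloor t/\lambda_\ell\rfloor$. The anchor points $y_t^\ell$ are defined by
$$z_t^\ell=2x_{t-h_\ell}-x_{t-2h_\ell},\qquad y_t^\ell=z^\ell_{[t]_\ell}. \tag{1}$$
Thus $y_t^\ell$ is a linear prediction of $x_t$ that is available $h_\ell$ steps in advance. With $G=\lceil\log_2(T+1)\rceil$, we have $y^G_t=x_0$ for all $t<T$.

Let $d_i(y,y';b)=\nabla f_i(y,\mathcal B)-\nabla f_i(y',\mathcal B)$, computed on a fresh batch of size $b$.

> **Algorithm 1 (FedXAM).**
> 1. For $2H$ rounds, each client sends a batch-$b$ gradient at $x_0$ on its first appearance. If some client never appears, output $x_0$. Otherwise let $\hat g$ be the average of these gradients.
> 2. For $t=0,\dots,T-1$, spend $\tau$ rounds as follows.
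>    - In the first round, the lowest-numbered participant acts as the miner and computes $x_{t+1}$ by (2) and (3).
>    - In every round, all participants act as anchors and answer the open queries.
>    - The server aggregates the queries that close.

**Anchor Group.** There is a query $(\ell,t')$ for every $\ell<G$ and every multiple $t'$ of $\lambda_\ell$ with $0\le t'<T$. It is open during the $2^\ell$ steps
$$t'-2^{\ell+1},\ \dots,\ t'-2^\ell-1 .$$
Each client that appears in this window answers once, with $d_i(y^\ell_{t'},y^{\ell+1}_{t'};b_\ell)$. Both points are known when the window opens. If $t'\le2^{\ell+1}$, both equal $x_0$ and the query is skipped.

**Server.** When a query closes, the server applies the rule of Proposition 4.5 to the $2^\ell\tau$ rounds of its window. It caches the weighted answer $v^\ell_{t'}=\sum_iw_id_i$ and the scalar $c^\ell_{t'}=1-\sum_iw_i$. Both are zero for a skipped query.

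**Miner.** The miner $m$ starts from $x_{t,0}=x_t$ and
$$g_{t,0}=\hat g+d_m(x_t,y_t^0;b'')+\sum_{\ell<G}\Big(v^\ell_{[t]_\ell}+c^\ell_{[t]_\ell}\,d_m(y_t^\ell,y_t^{\ell+1};b'')\Big). \tag{2}$$
For $k=0,\dots,K-1$, it computes
$$x_{t,k+1}=x_{t,k}-\eta g_{t,k},\qquad g_{t,k+1}=g_{t,k}+d_m(x_{t,k+1},x_{t,k};b'). \tag{3}$$
It returns $x_{t+1}=x_{t,K}$.

**Discussion on Communication Overhead.** No round requires full participation, and clients keep no state. Messages are longer than in FedAMD. An anchor answers $O(\log^2M)$ queries per participation on average (Appendix B.4), and the miner receives $O(G)$ vectors once per step.

## 4 Theoretical Analysis

Throughout, $c$, $C$ and the constants in $O,\Omega,\Theta$ are universal. The first three assumptions are those of [1].

**Assumption 4.1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 4.2 (Bounded Noise).** $\mathbb E\|\nabla f_i(x,\mathcal B)-\nabla F_i(x)\|^2\le\sigma^2/|\mathcal B|$.

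**Assumption 4.3 (Average Smoothness).** $\mathbb E\|d_i(y,y';b)-\nabla F_i(y)+\nabla F_i(y')\|^2\le L_\sigma^2\|y-y'\|^2/b$.

**Assumption 4.4 (Dissimilarity).** Each $\nabla F_i-\nabla F_j$ is $\delta$-Lipschitz, where $0<\delta\le2L$.

**Remark.** Assumption 4.1 implies Assumption 4.4 with $\delta=2L$, so the latter excludes no instance. We do not bound the size of $\nabla F_i-\nabla F_j$.

The server's weights come from the following result, proved in Appendix A.

**Proposition 4.5 (Unbiased Weights).** For every participation law and every $r\ge1$, there is an unbiased $2r$-round rule with $\mathrm{err}^2\le25\,\Gamma^2r^{-2}e^{-qr}$.

The remaining parameters are set from a total local step size $\theta$, a noise tolerance $\zeta$ and a weight $\omega\ge1$. Write $\lceil x\rceil_n=\min\{n,\lfloor x\rfloor+1\}$ and $\nu_\ell=4^{-\ell}\omega^{-12\cdot2^\ell}$. We take $K=\lceil2L\theta\rceil$, $\eta=\theta/K$, and
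$$b=\Big\lceil\frac{\sigma^2}{M\zeta}\Big\rceil_n,\qquad b'=\Big\lceil\frac{L_\sigma^2}{K\delta^2}\Big\rceil_n,\qquad b''=\Big\lceil\frac{L_\sigma^2}{\delta^2}\Big\rceil_n,$$
$$b_\ell=\Big\lceil\big(\nu_\ell+\tfrac1M\big)\min\Big\{\frac{L_\sigma^2}{\delta^2\nu_\ell},\frac{G\sigma^2}{\zeta}\Big\}\Big\rceil_n .$$

### 4.1 Upper Bounds

The proofs are in Appendix B. In both theorems, $c$ is a sufficiently small constant.

**Theorem 4.6 (Non-convex Objectives).** Suppose that Assumptions 4.1–4.4 hold and $\epsilon\le L\Delta/4$. Set $H=H(\epsilon/(L\Delta))$, $\omega=1$, $\theta=c/\delta$, $\zeta=c\epsilon$ and $T=\lceil8\Delta/(\theta\epsilon)\rceil$. Let the output $\hat x$ be a uniformly chosen $x_{t,k}$ with $t<T$ and $k<K$. Then $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon$, and the number of rounds is
$$R=O\Big(H+\Gamma\,\frac{\delta\Delta}{\epsilon}\Big).$$
If the initial gradients are supplied, as in [1], then $O(\Gamma(1+\delta\Delta/\epsilon))$ rounds suffice.

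**Corollary 4.7.** In the setting of Theorem 4.6, let $\delta\Delta\ge\epsilon$, $\bar A=\mathbb E|S_1|$ and $N=\min\{Mn,\sigma^2/\epsilon\}$. Up to factors polylogarithmic in $M$ and $T$, the expected number of sample gradients is
$$O\Big(M+N+\frac{(L+L_\sigma\sqrt N)\Delta}{\epsilon}+\Big(1+\frac{L_\sigma^2}{\delta^2}\Big)\bar A\,\Gamma\frac{\delta\Delta}{\epsilon}\Big).$$

**Comparison with FedAMD.** Take uniform sampling and $\delta=2L$. The factor $M/A$ becomes $1+\sqrt M/A$, by Corollary 4.10. In the online case, the gradient complexity falls from order $\epsilon^{-2}$ to order $\epsilon^{-3/2}$, up to logarithms.

**Theorem 4.8 (PL Condition).** Suppose that Assumptions 4.1–4.4 hold, that $\|\nabla F\|^2\ge2\mu(F-F_*)$, and that $\epsilon\le\Delta/4$. Set $H=H(\epsilon/\Delta)$, $\theta=c\min\{1/\delta,q\Gamma/\mu\}$, $\omega=(1-\eta\mu)^{-K}$, $\zeta=c\mu\epsilon$ and $T=\lceil\ln(4\Delta/\epsilon)/(\theta\mu)\rceil$. Then the output $\hat x=x_T$ satisfies $\mathbb EF(\hat x)-F_*\le\epsilon$, and
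$$R=O\Big(H+\Big(\frac1q+\Gamma\frac\delta\mu\Big)\log\frac\Delta\epsilon\Big).$$
If $q\le1/2$, the term containing $1/q$ is $O(H)$.

### 4.2 Lower Bounds

An *$(R,Q)$-method* runs for $R$ rounds and then outputs any point. In each round, each participant sees the entire transcript of the earlier rounds. It then makes up to $Q$ adaptive, exact value-and-gradient queries to its own $F_i$. Randomization, memory and message length are unrestricted. The numbers $R$ and $Q$ do not depend on the dimension.

**Theorem 4.9.** Fix any participation law, any $Q$, and $0<\delta\le2L$. Consider instances of all dimensions that satisfy Assumptions 4.1–4.4 with $\sigma=L_\sigma=0$ and have initial gap at most $\Delta$.

(a) Let $\epsilon\le L\Delta/4$. An $(R,Q)$-method that guarantees $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon$ has
$$R=\Omega\Big(H\big(\tfrac{\epsilon}{L\Delta}\big)+\Gamma\frac{\delta\Delta}{\epsilon}\Big).$$

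(b) Let $0<\mu\le L$, $q\le1/2$ and $\epsilon\le\Delta/200$. An $(R,Q)$-method that guarantees $\mathbb EF(\hat x)-F_*\le\epsilon$ on the $\mu$-PL instances has
$$R=\Omega\Big(H\big(\tfrac\epsilon\Delta\big)+\Gamma\frac\delta\mu\log\frac\Delta\epsilon\Big).$$

The proof is in Appendix C. These bounds match Theorems 4.6 and 4.8. The dimension of the hard instances grows only logarithmically with $Q$.

### 4.3 Specific Participation Settings

**Corollary 4.10.**

(a) If $|S_1|=A$ always and every $q_i=A/M$, then $\Gamma\le\sqrt{3M/A}$.

(b) Suppose that the clients form $V$ equal regions. Each round selects a uniform region, and then $A$ of its clients uniformly. Then $\Gamma=\Theta(\sqrt V+\sqrt M/A)$. The case $V=1$ is the sampling of [1].

(c) For every law, with the clients ordered so that $q_1\le\dots\le q_M$,
$$c\Big(1+\max_k\frac{\sqrt k}{Mq_k}\Big)\le\Gamma\le C\max_k\frac{k}{Mq_k}.$$
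For every such vector with $q_M=1$, independent clients attain the left side up to a constant. Nested participation, in which $S_1=\{i:q_i\ge u\}$ for a uniform $u\in[0,1]$, attains the right side.

**Discussion on Correlations.** Part (b) shows that laws with identical individual probabilities can have polynomially different complexities.

**Discussion on Extrapolation.** Consider independent clients with $q_k=\sqrt k/M$ for $k<M$ and $q_M=1$. Here $r\rho(r)$ is of constant order on $\Theta(\log M)$ dyadic scales. Adding worst-case errors scale by scale would therefore lose an unbounded factor. Part (c) and Theorem 4.6 show that no such loss is necessary. The proof of the corollary is in Appendix D.

## 5 Conclusions

Two parameters, $H$ and $\Gamma$, determine the non-convex round complexity of every participation law up to universal constants. The results are theoretical, and we report no experiments. They assume independent rounds and a known law. For a general law, the weights come from a minimax problem and a flow problem whose size can be exponential in $M$. For uniform, regional and independent participation, Appendix D gives explicit unbiased weights. Unknown laws and dependence across rounds are not treated here.

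## References

1. F. Wu, S. Guo, Z. Qu, S. He, Z. Liu, J. Gao. Anchor sampling for federated learning with partial client participation. ICML 2023. arXiv:2206.05891.
2. A. Tyurin, P. Richtárik. A computation and communication efficient method for distributed nonconvex problems in the partial participation setting. NeurIPS 2023. arXiv:2205.15580.
3. K. Oko, S. Akiyama, T. Murata, T. Suzuki. Versatile single-loop method for gradient estimator. arXiv:2209.00361.
4. X. Jiang, A. Rodomanov, S. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327.
5. R. You, S. Pu. FedSUM family: Efficient federated learning methods under arbitrary client participation. arXiv:2512.18275.
6. A. Tyurin, L. Sun, K. Burlachenko, P. Richtárik. Sharper rates and flexible framework for nonconvex SGD with client and data sampling. arXiv:2206.02275.
7. A. Rodio, G. Neglia. FedStale: Leveraging stale client updates in federated learning. arXiv:2405.04171.
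8. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
9. Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
10. J. Chen, G. Valiant, P. Valiant. Worst-case analysis for randomly collected data. NeurIPS 2020. arXiv:1911.03605.
11. D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS 2018.
12. L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML 2017.
13. T. Murata, T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. ICML 2021.
14. J. Dorronsoro. A characterization of potential spaces. Proc. AMS, 1985.
15. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

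## Appendix A Useful Lemmas

**Lemma A.1.**

(a) The least error of an $r$-round rule is $\rho(r)$, and it is attained.

(b) Every $r$-round rule $w$ yields an $(r'+r)$-round rule with squared error at most $e^{-qr'}\mathrm{err}(w)^2$. The new rule is unbiased if $w$ is.

(c) The supremum of $r\rho(r)$ is attained at some $r\le3/q$. For $\alpha\le1/4$, we have $\Gamma\le3/q\le4H(\alpha)$. If also $q\le1/2$, then $H(\alpha)\ge\ln(1/\alpha)/(2q)$.

*Proof.* (a) No rule has error below $\rho(r)$, because its output lies in the observed span. A configuration matters only through its Gram matrix $\Sigma$. This matrix ranges over the compact convex set $\{\Sigma\succeq0:\Sigma_{ii}\le1\}$.

Consider rules $w(U_r)$, defined on the finitely many values of $U_r$ that have positive probability. The function $\mathbb E(w-\mathbf 1/M)^\top\Sigma(w-\mathbf 1/M)$ is convex in $w$ and linear in $\Sigma$. Sion's minimax theorem exchanges the infimum over $w$ with the supremum over $\Sigma$. For fixed $\Sigma$, the infimum is the expected squared distance in the definition of $\rho$. Taking $\Sigma=I$ shows that $\mathrm{err}$ is coercive, so its minimum is attained.

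(b) Give weight $1/M$ to the clients in $U_{r'}$. Give the others the weights $w$ computed from the next $r$ rounds. The error vector is $\sum_i(w_i-1/M)\mathbf 1\{i\notin U_{r'}\}v_i$. The random vectors $\mathbf 1\{i\notin U_{r'}\}v_i$ are independent of $w$. As elements of the Hilbert space $L^2$, they have squared norm at most $e^{-qr'}$. Both claims follow.

(c) By (a) and (b), $\rho(r+1)\le e^{-q/2}\rho(r)$. Hence $r\rho(r)$ is non-increasing for $r\ge2/q$, and its maximum occurs at some $r\le\lceil2/q\rceil\le3/q$. Since $\rho\le1$, this gives $\Gamma\le3/q$.

The rarest client gives $1-qH\le(1-q)^H\le\alpha$, so $qH\ge3/4$. For $q\le1/2$, use $1-q\ge e^{-2q}$ instead. ∎

**Lemma A.2.** Every $Z\subseteq[M]$ satisfies
$$p_Z:=\Pr(S_1\cap Z\ne\emptyset)\ge\frac{|Z|}{6M\Gamma}.$$
Consequently, one can select at most one client from $S_1$, using private randomness, so that each client is selected with probability exactly $\pi_0=1/(6M\Gamma)$.

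*Proof.* The inequality is trivial if $Z=\emptyset$ or $p_Z>1/2$. Otherwise let $v_i$ be a fixed unit vector on $Z$ and zero elsewhere. Take $r=\lfloor1/(2p_Z)\rfloor\ge1/(4p_Z)$. With probability at least $1/2$, the set $U_r$ misses $Z$. Thus $\rho(r)\ge|Z|/(\sqrt2M)$, and $\Gamma\ge r\rho(r)$ gives the inequality.

Now build a network with three kinds of edges:

- from a source to each client, with capacity $\pi_0$;
- from each client to each set containing it, with infinite capacity;
- from each set $S$ to a sink, with capacity $\Pr(S_1=S)$.

A finite cut whose source side contains exactly the clients $Z$ has capacity at least $\pi_0(M-|Z|)+p_Z\ge\pi_0M$. By max-flow min-cut, some flow saturates all source edges. Given $S_1=S$, select $i$ with probability $\mathrm{flow}(i,S)/\Pr(S_1=S)$. ∎

**Proof of Proposition 4.5.** Let $w$ be an optimal $r$-round rule. Put $\rho=\rho(r)\le\Gamma/r$ and $\beta_i=1/M-\mathbb Ew_i$. The scalar configuration $v_i=\mathrm{sign}(\beta_i)$ and Jensen's inequality give $\sum_i|\beta_i|\le\rho$.

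Let $Z=\{i:|\beta_i|>1/M\}$, so that $|Z|/M\le\rho$. Setting the weights on $Z$ to zero gives a rule $w'$ with $\mathrm{err}(w')\le\rho+|Z|/M\le2\rho$. Its biases $\beta_i'=1/M-\mathbb Ew_i'$ satisfy $|\beta_i'|\le\min\{1/M,|\beta_i|\}$. Therefore $\sum_i\beta_i'^2\le\rho/M$.

Apply the selection of Lemma A.2 independently in each of the $r$ rounds. Let $N_i$ count the selections of client $i$, and define
$$w_i''=w_i'+\frac{\beta_i'N_i}{\pi_0r}.$$
This rule is unbiased and vanishes outside $U_r$. For any configuration, the added vector is an average of $r$ independent terms. Its variance is at most $\sum_i\beta_i'^2/(\pi_0r)\le6\Gamma\rho/r$.

The error of $w''$ is the centered error of $w'$ plus the centered added vector. Hence
$$\mathrm{err}(w'')\le2\rho+\sqrt{6\Gamma\rho/r}\le5\Gamma/r .$$
Lemma A.1(b) with $r'=r$ completes the proof. ∎

## Appendix B Proofs of the Upper Bounds

### B.1 Preliminary

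We condition on a successful initialization, which does not affect the law of the later rounds. All weights take finitely many values, so all second moments below are finite. Assume that
$$0\le\ln\omega\le q\Gamma/3 . \tag{4}$$
Then $\omega\le e$ by Lemma A.1(c). Proposition 4.5, with $r=2^\ell\lceil5\Gamma\rceil$, shows that the level-$\ell$ rule has squared error at most $\nu_\ell$. Identical unit vectors and orthonormal vectors give, respectively,
$$\mathbb E\Big(1-\sum_iw_i\Big)^2\le\nu_\ell,\qquad \sum_i\mathbb Ew_i^2\le2\nu_\ell+\frac2M . \tag{5}$$

Extend the trajectory by $x_t=x_T$ for $t>T$. For a finitely supported random sequence $u$, let
$$\|u\|_\omega^2=\sum_t\omega^t\,\mathbb E\|u_t\|^2 .$$
The shift $(\mathsf Bu)_t=u_{t-1}$ satisfies $\|\mathsf B^hu\|_\omega^2=\omega^h\|u\|_\omega^2$. Put
$$W=\|(I-\mathsf B)x\|_\omega,\qquad P_t=K\sum_{k<K}\mathbb E\|x_{t,k+1}-x_{t,k}\|^2 .$$
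By Cauchy–Schwarz, $\mathbb E\|x_{t,k}-x_t\|^2\le P_t$ for every $k\le K$. In particular, $W^2\le\omega\sum_{t<T}\omega^tP_t$.

**Lemma B.1 (Prediction Errors).**
$$\|x-y^0\|_\omega^2+\sum_{\ell\ge0}\nu_\ell\|y^\ell-y^{\ell+1}\|_\omega^2\le CW^2 .$$

*Proof.* Apply the parallelogram identity to $u=(I-\mathsf B^h)x$ and $\mathsf B^hu$:
$$\|(I-\mathsf B^h)^2x\|_\omega^2+\|(I-\mathsf B^{2h})x\|_\omega^2=2(1+\omega^h)\|u\|_\omega^2\le4\omega^h\|u\|_\omega^2 .$$
Let $\Lambda_h=\omega^{-h}h^{-2}\|(I-\mathsf B^h)x\|_\omega^2$. Multiplying by $\omega^{-2h}h^{-2}$ gives
$$\omega^{-2h}h^{-2}\|(I-\mathsf B^h)^2x\|_\omega^2\le4(\Lambda_h-\Lambda_{2h}).$$
The right side telescopes over powers of two, and $\Lambda_1\le W^2$. Since $x-z^\ell=(I-\mathsf B^{h_\ell})^2x$, we obtain
$$\sum_\ell\omega^{-2h_\ell}h_\ell^{-2}\|x-z^\ell\|_\omega^2\le4W^2 .$$

Next, $\|z^\ell_t-y^\ell_t\|\le\sum_{0\le k<\lambda_\ell}\|z^\ell_{t-k}-z^\ell_{t-k-1}\|$, and $\|(I-\mathsf B)z^\ell\|_\omega\le3\omega^{h_\ell}W$. Therefore $\|z^\ell-y^\ell\|_\omega\le3\lambda_\ell\,\omega^{3h_\ell/2}W$. Using $\lambda_\ell\le h_\ell/(2(\ell+1))$,
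$$\sum_\ell\omega^{-3h_\ell}h_\ell^{-2}\|z^\ell-y^\ell\|_\omega^2\le\frac94\sum_\ell\frac{W^2}{(\ell+1)^2}\le4W^2 .$$

Hence the numbers $A_\ell=\omega^{-3h_\ell}h_\ell^{-2}\|x-y^\ell\|_\omega^2$ sum to at most $16W^2$. Finally,
$$\nu_\ell\|y^\ell-y^{\ell+1}\|_\omega^2\le8(A_\ell+4A_{\ell+1}),\qquad \|x-y^0\|_\omega^2=4\omega^6A_0 .$$
Summing proves the lemma. ∎

**Lemma B.2 (Estimation Error).** Let $e_t=g_{t,0}-\nabla F(x_t)$. Then
$$\sum_{t<T}\omega^t\,\mathbb E\|e_t\|^2\le C\sum_{t<T}\omega^t(\delta^2P_t+\zeta).$$

*Proof.* Fix $t$. The identity $m$ of the miner is independent of everything before step $t$, so we condition on it. Put
$$D_i^\ell=\nabla F_i(y_t^\ell)-\nabla F_i(y_t^{\ell+1}),\qquad a_\ell=\|y_t^\ell-y_t^{\ell+1}\| .$$
For the query $(\ell,[t]_\ell)$, let $w^\ell$ be the weights and $D_i^\ell+\xi_i^\ell$ the answers. Since $y_t^G=x_0$, equation (2) gives $e_t=E_1+E_2+E_3$, where
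$$E_1=\nabla(F_m-F)(x_t)-\nabla(F_m-F)(y_t^0),$$
$$E_2=\hat g-\nabla F(x_0)+\sum_{\ell<G}\Big[\sum_i\big(w_i^\ell-\tfrac1M\big)(D_i^\ell-D_m^\ell)+\sum_iw_i^\ell\xi_i^\ell\Big],$$
and $E_3$ is the miner's own sampling noise in (2). Skipped queries contribute zero. Assumption 4.4 gives $\|E_1\|\le\delta\|x_t-y_t^0\|$.

Because $[t]_{\ell+1}\le[t]_\ell$, the window of level $\ell+1$ closes before that of level $\ell$ opens. All these windows close before step $t$.

Condition on the history at the opening of the level-$\ell$ window. This fixes $\hat g$, the brackets of all higher levels, and the vectors $D_i^\ell$. The weights $w^\ell$ are independent of this history and unbiased, and the batches are fresh. So the level-$\ell$ bracket has conditional mean zero, and the terms of $E_2$ are orthogonal in $L^2$.

We have $\|D_i^\ell-D_m^\ell\|\le\delta a_\ell$. By (5), the conditional second moment of the bracket is at most
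$$\nu_\ell\delta^2a_\ell^2+\Big(2\nu_\ell+\frac2M\Big)\mathbf 1_{\{b_\ell<n\}}\frac{\min\{L_\sigma^2a_\ell^2,4\sigma^2\}}{b_\ell}\le3\nu_\ell\delta^2a_\ell^2+\frac{8\zeta}{G}.$$
Also $\mathbb E\|\hat g-\nabla F(x_0)\|^2\le\zeta$.

The miner's batches are independent of each other, and $w^\ell$ is independent of $a_\ell$. So (5) and the choice of $b''$ give
$$\mathbb E\|E_3\|^2\le\delta^2\Big(\mathbb E\|x_t-y_t^0\|^2+\sum_\ell\nu_\ell\,\mathbb Ea_\ell^2\Big).$$
Combining the three bounds,
$$\mathbb E\|e_t\|^2\le C\delta^2\Big(\mathbb E\|x_t-y_t^0\|^2+\sum_\ell\nu_\ell\,\mathbb Ea_\ell^2\Big)+C\zeta .$$
Multiply by $\omega^t$, sum over $t$, and apply Lemma B.1. ∎

**Local Updates.** Let $e_{t,k}=g_{t,k}-\nabla F(x_{t,k})$. By (3), the difference $e_{t,k}-e_t$ is the sum of $\nabla(F_m-F)(x_{t,k})-\nabla(F_m-F)(x_t)$ and a martingale of sampling errors. Each has second moment at most $\delta^2P_t$, the second by the choice of $b'$. Thus
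$$\frac\eta2\sum_{k<K}\mathbb E\|e_{t,k}\|^2\le\mathcal E_t:=\frac{3\theta}2\,\mathbb E\|e_t\|^2+3\theta\delta^2P_t .$$
For $\theta\le c/\delta$ with $c$ small, Lemma B.2 yields
$$\sum_{t<T}\omega^t\Big(\mathcal E_t-\frac{P_t}{4\omega\theta}\Big)\le C\theta\zeta\sum_{t<T}\omega^t . \tag{6}$$

Smoothness, the bound $\eta\le1/(2L)$, and the identity $2\langle a,g\rangle=\|a\|^2+\|g\|^2-\|a-g\|^2$ give
$$F(x_{t,k+1})\le F(x_{t,k})-\frac\eta2\|\nabla F(x_{t,k})\|^2-\frac{\|x_{t,k+1}-x_{t,k}\|^2}{4\eta}+\frac\eta2\|e_{t,k}\|^2 . \tag{7}$$

### B.2 Proof for Non-convex Objectives (Theorem 4.6)

Sum (7) over $t$ and $k$, take expectations, and use (6) with $\omega=1$. Given a successful initialization,
$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{2\Delta}{\theta T}+C\zeta\le\frac\epsilon2 .$$
Put $\alpha=\epsilon/(L\Delta)$. The initialization contains two independent windows of length $H$, so it fails with probability at most $\alpha^2\le\alpha/4$. Since $\|\nabla F(x_0)\|^2\le2L\Delta$, failure contributes at most $\epsilon/2$.

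The number of rounds is $2H+\tau T$, where $\tau T=O(\Gamma+\Gamma\delta\Delta/\epsilon)$. By Lemma A.1(c), $\Gamma\le4H$. ∎

### B.3 Proof for the PL Condition (Theorem 4.8)

Since $\theta\mu\le cq\Gamma\le3c$, we have $\theta\mu\le\ln\omega\le2\theta\mu$, and (4) holds. Let $\Delta_t=\mathbb EF(x_t)-F_*$.

Insert the PL inequality into (7) and unroll the $K$ local updates. All the resulting factors $(1-\eta\mu)^j$ lie in $[\omega^{-1},1]$, so
$$\Delta_{t+1}\le\omega^{-1}\Delta_t-\frac{P_t}{4\omega\theta}+\mathcal E_t .$$
Multiply by $\omega^{t+1}$, sum over $t$, and apply (6):
$$\Delta_T\le\omega^{-T}\Delta+\frac{C\theta\zeta}{1-\omega^{-1}}\le\frac\epsilon4+\frac{2C\zeta}{\mu}\le\frac\epsilon2 .$$
A failed initialization contributes at most $(\epsilon/\Delta)^2\Delta\le\epsilon/4$. The round count follows from $R=2H+\tau T$. The last claim of the theorem follows from Lemma A.1(c). ∎

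### B.4 Communication and Gradient Complexity (Corollary 4.7)

Level $\ell$ has at most $T/\lambda_\ell\le2(\ell+1)2^{-\ell}T$ queries that are not skipped. Each receives at most $\min\{M,\bar A\tau2^\ell\}$ answers in expectation. Splitting the sum at $\ell=\log_2M$ gives $O(\bar A\tau T\log^2M)$ answers in total.

In the setting of Theorem 4.6,
$$b_\ell\le1+\frac{L_\sigma^2}{\delta^2}+\frac1M\min\Big\{\frac{4^\ell L_\sigma^2}{\delta^2},\,CGN\Big\}\le1+\frac{L_\sigma^2}{\delta^2}+\frac{2^\ell L_\sigma\sqrt{CGN}}{M\delta}.$$
We multiply the first two terms by the total number of answers. Since a query has at most $M$ answers, the third term contributes $O(G^{5/2}TL_\sigma\sqrt N/\delta)$.

The initialization costs $O(M+N)$. Each miner costs $O(L/\delta+G(1+L_\sigma^2/\delta^2))$. Substituting $T=O(\delta\Delta/\epsilon)$ proves the corollary. ∎

## Appendix C Proofs of the Lower Bounds

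All instances start at $x_0=0$. We construct random instances on which the expected error exceeds $\epsilon$. Some fixed instance then has the same property.

### C.1 Preliminary

Given vectors $a_1,\dots,a_M$ whose mean is a unit vector $\mathbf e$, call a set $U$ *blind* if the projection of $\mathbf e$ onto $\mathrm{span}\{a_i:i\in U\}$ has norm at most $1/8$. Subsets of blind sets are blind, and $[M]$ is not blind.

**Lemma C.1 (Encoding).** There are an integer $1\le r_*\le3/q$, a number $B\ge1$ with $r_*/B\ge\Gamma/115$, and vectors $a_i\in\mathbb R^{M+1}$ of norm at most $B$ with unit mean, such that:

- every singleton is blind;
- the first time $R_1$ at which $U_{R_1}$ is not blind satisfies $\Pr(R_1\ge r_*)\ge1/2$.

*Proof.* For a configuration $v$, let $X_r=\mathrm{dist}(\bar v,\mathrm{span}\{v_i:i\in U_r\})\le1$.

Suppose first that $\Gamma\ge5$, and choose $r\le3/q$ with $r\rho(r)=\Gamma$. We claim that some configuration and some $r_*\le r$ satisfy
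$$\Pr(X_{r_*}\ge\kappa)\ge\tfrac12,\qquad \kappa=\frac{\Gamma}{5r_*}. \tag{8}$$

Assume not, and fix any configuration. For $1\le k\le r$, the first $r$ rounds contain $k$ independent windows of length $\lfloor r/k\rfloor\ge r/(2k)$. The distance $X_r$ is at most the distance for each window. Hence $Y=5rX_r/(2\Gamma)$ satisfies $\Pr(Y\ge k)\le2^{-k}$. This also holds for $k>r$, because $Y\le r/2$. Thus
$$\mathbb EY^2\le\sum_{k\ge0}(2k+1)2^{-k}=6 .$$
This gives $r^2\rho(r)^2\le\frac{24}{25}\Gamma^2$, a contradiction.

Take a configuration satisfying (8), realized in $\mathbb R^M$. If $\Gamma<5$, take instead $r_*=\kappa=1$, with all $v_i$ equal to one unit vector. In both cases $\kappa\le\|\bar v\|\le1$.

Put $\mathbf e=\bar v/\|\bar v\|$, and write $v_i=c_i\mathbf e+p_i$ with $p_i\perp\mathbf e$. Choose scalars $\varsigma_i$ with sum zero and $1/2\le|\varsigma_i|\le1$. For this, use pairs $(1,-1)$, and one triple $(1,-\frac12,-\frac12)$ if $M$ is odd. With a new orthogonal unit vector $\mathbf e'$, define
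$$a_i=\frac{c_i}{\|\bar v\|}\,\mathbf e+\frac{16}{\kappa}\,(p_i+\varsigma_i\mathbf e').$$
The mean is $\mathbf e$, and $\|a_i\|\le B:=23/\kappa$. Hence $r_*/B\ge\Gamma/115$. Singletons are blind because $|\langle a_i,\mathbf e\rangle|\le1/\kappa$ and $\|a_i\|\ge8/\kappa$.

Suppose that $X_{r_*}\ge\kappa$. Let $a=\sum_{i\in U_{r_*}}w_ia_i$ be any combination with $\langle a,\mathbf e\rangle=1$. Then $\sum w_iv_i-\bar v=\sum w_ip_i$, so this vector has norm at least $\kappa$. It follows that $\|a\|\ge16$, and $U_{r_*}$ is blind. Together with (8), this proves the last claim for $\Gamma\ge5$. For $\Gamma<5$ the claim is trivial, since $R_1\ge1$. ∎

**The Chain.** Let $O_1,\dots,O_J:\mathbb R^{M+1}\to\mathbb R^D$ be independent, uniformly random isometries, and put $u_j=O_j\mathbf e$. Fix a smooth non-decreasing function $\phi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Let $\chi(\xi)=\xi/\sqrt{1+\|\xi\|^2}$.

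Given scales $\gamma_1\ge\dots\ge\gamma_J>0$ and a point $x=(x_1,\dots,x_J)\in(\mathbb R^D)^J$, write
$$\xi_j=x_j/\gamma_j,\qquad s_j=\langle u_j,\chi(\xi_j)\rangle,\qquad s_0=1 .$$
Define
$$\Phi_i(x)=\sum_{j=1}^J\gamma_j^2\Big[\frac{\|\xi_j\|^2}8-\phi(s_{j-1})\big(1+\langle O_ja_i,\chi(\xi_j)\rangle\big)\Big]. \tag{9}$$
The average $\Phi$ has the same form, with $s_j$ in place of the inner product.

**Lemma C.2 (Geometry).** There are universal constants $C_0,C_1$ with the following properties.

(a) Each $\Phi_i$ is $C_0B$-smooth, and $\Phi(0)-\Phi_*\le2\sum_j\gamma_j^2$.

(b) If $j$ is the first index with $s_j<1/2$, then $\|\nabla_j\Phi(x)\|\ge\gamma_j/8$.

(c) Let $\gamma_j^2=e^{-j/J_0}$ for an integer $J_0\ge1$. Then $\Phi-\Phi_*\le C_1J_0\|\nabla\Phi\|^2$ everywhere. If $s_k\le1/4$ for all $k\ge j$, then $\Phi(x)-\Phi_*\ge\sum_{k>j}\gamma_k^2$.

*Proof.* (a) Direct differentiation shows that $\langle a,\chi(\cdot)\rangle$ has value, gradient and Hessian bounded by $\|a\|$, $\|a\|$ and $6\|a\|$. Since $\gamma_j\le\gamma_{j-1}$, each summand of (9) has Hessian of norm $O(B)$. Summands of equal parity involve disjoint blocks, which proves smoothness. The gap bound follows from $\Phi(0)\le0$ and $\Phi\ge-2\sum_j\gamma_j^2$.

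(b) Put $y=\chi(\xi_j)$, $\varrho=\sqrt{1+\|\xi_j\|^2}$, $u=u_j$ and $s=s_j$. For every $j$,
$$g:=\frac{\nabla_j\Phi}{\gamma_j}=\frac{\xi_j}4-\beta\,\nabla\chi(\xi_j)u=\Big(\frac\varrho4+\frac{\beta s}{\varrho}\Big)y-\frac\beta\varrho\,u, \tag{10}$$
where
$$\beta=\phi(s_{j-1})+\frac{\gamma_{j+1}^2}{\gamma_j^2}\,\phi'(s_j)(1+s_{j+1})\in[0,C].$$
The second term of $\beta$ is absent for $j=J$.

At the first index with $s<1/2$, we have $\beta\ge1$. Recall that $s^2\le\|y\|^2=1-\varrho^{-2}$. There are three cases.

- If $\varrho\le2$, then $-\langle g,u\rangle=\beta(1-s^2)/\varrho-\varrho s/4$. This is at least $1/8$ for $s\le0$, and at least $3/8-1/4$ for $0<s<1/2$.
- If $\varrho>2$ and $s\le0$, then $\langle g,y\rangle=\varrho\|y\|^2/4-\beta s(1-\|y\|^2)/\varrho\ge3/8$.
- If $\varrho>2$ and $0<s<1/2$, the component of $g$ orthogonal to $u$ has norm at least $\frac\varrho4\sqrt{\|y\|^2-s^2}\ge1/(2\sqrt2)$.

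In every case $\|g\|\ge1/8$.

(c) Let $\psi(\xi)=\|\xi\|^2/8-1-\langle u,\chi(\xi)\rangle$, with minimum $\psi_*\in[-2,-1]$. Its gradient is (10) with $\beta=1$. A critical point must therefore be $\xi=tu$ with $t/4=(1+t^2)^{-3/2}$, and this equation has a unique solution $t>0$. The Hessian there has eigenvalues $\frac14+3t/\varrho^5$ and $\frac14+t/\varrho^3$, both positive.

Hence $(\psi-\psi_*)/\|\nabla\psi\|^2$ is bounded near the minimizer. It tends to $2$ at infinity and is continuous elsewhere. It can be computed in a plane containing $u$ and $\xi$. So $\psi-\psi_*\le C\|\nabla\psi\|^2$ with a universal constant.

By the computation in (b), the minimizer of $\psi$ has $s\ge1/2$. Each bracket of $\Phi$ is at least $\psi(\xi_j)$. Therefore $\Phi_*=\psi_*\sum_j\gamma_j^2$. A bracket with $\phi(s_{k-1})=0$ is non-negative and exceeds $\psi_*$ by at least $1$. This proves the second claim.

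For the first claim, let $j_*$ be the first index with $s_{j_*}<1/2$, or $J+1$ if there is none.

- For $j<j_*$, the bracket equals $\psi(\xi_j)$ and $\beta=1$. Its contribution to $\Phi-\Phi_*$ is at most $C\|\nabla_j\Phi\|^2$.
- For $j\ge j_*$, the contribution is at most $\gamma_j^2(\|\xi_j\|^2/8+2)$. By (10), this is at most $C\|\nabla_j\Phi\|^2+C\gamma_j^2$.

If $j_*\le J$, part (b) gives $\sum_{j\ge j_*}\gamma_j^2\le2J_0\gamma_{j_*}^2\le128J_0\|\nabla_{j_*}\Phi\|^2$. Summing the contributions proves the claim. ∎

**Lemma C.3 (Progress).** Let $p\ge8$ be an integer, $J\ge2p$, and $R\le pr_*/4$. Take
$$D=M+1+\big\lceil128\ln\big(8(MQR+1)J\big)\big\rceil .$$
With probability at least $1/2$, the output of an $(R,Q)$-method on (9) has $s_k\le1/4$ for all $k\ge2p$.

*Proof.* Put $R_0=0$. Let $R_k$ be the first round $r$ for which $S_{R_{k-1}+1}\cup\dots\cup S_r$ is not blind. The increments are independent and identically distributed, and each is at least $r_*$ with probability at least $1/2$. If $R_p\le R$, at most $p/4$ of the first $p$ increments are that long. Hoeffding's inequality gives
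$$\Pr(R_p\le R)\le e^{-p/8}\le1/e .$$

Fix the participation sequence and the method's random seed. Define $j(r)=2k-1$ for $R_{k-1}<r<R_k$, and $j(R_k)=2k$. Consider a simulated run that answers the queries of round $r$ after deleting all $\phi$-terms of (9) with summation index greater than $j(r)$. Such an answer for client $i$ depends on the isometries only through $O_1,\dots,O_{j(r)-1}$ and $O_{j(r)}a_i$.

Each simulated query in round $r$ is therefore a function of $O_1,\dots,O_{j(r)-1}$ and $(O_{j(r)}a_i)_{i\in U}$, for a blind set $U$:

- If $R_{k-1}<r<R_k$, take $U=S_{R_{k-1}+1}\cup\dots\cup S_r$.
- If $r=R_k$, no earlier round involves $O_{2k}$. Take $U$ to be the querying client alone.

Condition on these data, and write $j=j(r)$. Split $\mathbf e=\mathbf e_\parallel+\mathbf e_\perp$ along $\mathrm{span}\{a_i:i\in U\}$. Then $\|O_j\mathbf e_\parallel\|\le1/8$. The vector $O_j\mathbf e_\perp$ is uniform on a sphere of radius at most one, in a subspace of dimension at least $D-M-1$.

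A uniform unit vector in $\mathbb R^{D'}$ has inner product greater than $t$ with a fixed unit vector with probability at most $e^{-D't^2/2}$ [15, Lemma 2.2]. So the query has $s_j>1/4$ with probability at most $e^{-(D-M-1)/128}$. The same bound holds for every larger index, with $U=\emptyset$.

If $R_p>R$, the simulated output depends only on $O_1,\dots,O_{2p-1}$. The bound then also applies to the output, at every index $k\ge2p$.

By a union bound, none of these events occurs with probability at least $7/8$. In that case every deleted term has zero value and zero gradient at the corresponding query. By induction over the queries, the simulated and true runs coincide. The total failure probability is at most $1/e+1/8<1/2$. ∎

### C.2 Proof of Theorem 4.9

**The Term $H$.** In one dimension, let $F_i(x)=Lx^2/2-c_ix$, where
$$c_i=\varsigma\sqrt{2L\Delta}+\Lambda(\xi_i-\bar\xi).$$
Here $\varsigma$ is a uniform sign, and the $\xi_i$ are independent standard Gaussians with average $\bar\xi$. The initial gap is $\Delta$, all assumptions hold, and $F$ is $\mu$-PL.

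For $U\ne[M]$, the vector $(\xi_i-\bar\xi)_{i\in U}$ is a non-degenerate Gaussian. The total variation distance between the laws of $(c_i)_{i\in U}$ under the two signs therefore tends to zero as $\Lambda\to\infty$. For every $x$, the average of $|F'(x)|^2$ over the two signs is at least $2L\Delta$. Hence
$$2L\,\mathbb E[F(\hat x)-F_*]=\mathbb E|F'(\hat x)|^2\ge(1-o(1))\,2L\Delta\,\Pr(U_R\ne[M]).$$
In either part of the theorem, $R<H$ makes the error exceed $\epsilon$ for large $\Lambda$. Thus $R\ge H$.

For the remaining terms, use $F_i(x)=a\,\Phi_i(x/\lambda)$ with $a/\lambda^2=\delta/(2C_0B)$. These functions are $\delta/2$-smooth, so Assumptions 4.1 and 4.4 hold.

**Non-convex Objectives.** Take all $\gamma_j=1$ and $a/\lambda=16\sqrt\epsilon$, so that $a=512C_0B\epsilon/\delta$. Let $p=\lfloor\Delta/(4a)\rfloor$ and $J=2p$. The initial gap is at most $2Ja\le\Delta$.

Suppose that $p\ge8$. If $R\le pr_*/4$, Lemmas C.2(b) and C.3 give $\|\nabla F(\hat x)\|^2\ge4\epsilon$ with probability at least $1/2$. This violates the guarantee. Therefore
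$$R>\frac{pr_*}4\ge c\,\frac{r_*}B\,\frac{\delta\Delta}{\epsilon}=\Omega\Big(\Gamma\frac{\delta\Delta}{\epsilon}\Big).$$
If $p<8$, then $\delta\Delta/\epsilon=O(B)$. Since $\Gamma B\le115r_*=O(1/q)=O(H)$, the bound $R\ge H$ already suffices. This proves (a).

**PL Condition.** Put $\alpha=\epsilon/\Delta$ and $J_0=\lfloor\delta/(4C_0C_1B\mu)\rfloor$. If $J_0<8$, then $\Gamma\delta/\mu=O(\Gamma B)=O(1/q)$. In that case $R\ge H\ge\ln(1/\alpha)/(2q)$ suffices.

Otherwise set
$$p=\big\lfloor\tfrac{J_0}4\ln\tfrac1\alpha\big\rfloor\ge8,\qquad J=2p+J_0,\qquad \gamma_j^2=e^{-j/J_0},\qquad a=\frac{\Delta}{2J_0}.$$
By Lemma C.2(a) and (c), the initial gap is at most $\Delta$ and $F$ is $\mu$-PL. If $R\le pr_*/4$, Lemmas C.2(c) and C.3 give
$$\mathbb E[F(\hat x)-F_*]\ge\frac12\,aJ_0\,e^{-1-2p/J_0}\ge\frac{\Delta\sqrt\alpha}{4e}>\epsilon,$$
where the last step uses $\alpha\le1/200$. Hence $R>pr_*/4=\Omega\big(\Gamma(\delta/\mu)\ln(1/\alpha)\big)$. This proves (b). ∎

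## Appendix D Proofs for Specific Participation Settings (Corollary 4.10)

By Lemma A.1, any rule gives an upper bound on $\rho(r)$, and only $r\le3/q$ matters.

**Part (a).** The mean over the participants of one round is unbiased and has variance at most one. Averaging over rounds gives $\rho(r)^2\le1/r$. Therefore $\Gamma\le\sqrt{3M/A}$.

**Part (c).** An orthonormal configuration gives $\rho(r)^2\ge M^{-2}\sum_i(1-q_i)^r$. If $q_k\le1/2$, the choice $r=\lfloor1/(2q_k)\rfloor$ gives $\Gamma\ge\sqrt k/(6Mq_k)$. If $q_k>1/2$, the same inequality follows from $\Gamma\ge1$.

For the upper bound, put $Y_1=\max_kk/(Mq_k)\ge1$ and use $w_i=\mathbf 1\{i\in U_r\}/M$. Minkowski's inequality gives
$$\rho(r)\le\frac1M\sum_ke^{-q_kr/2}\le\frac1M\sum_{k\ge1}e^{-kr/(2MY_1)}\le\frac{2Y_1}r .$$
For nested participation, Lemma A.2 with $Z=\{1,\dots,k\}$ gives $\Gamma\ge k/(6Mq_k)$, which matches.

For independent clients, put $Y_2=\max_k\sqrt k/(Mq_k)$. Use the unbiased weights $w_i=\mathbf 1\{i\in U_r\}/(M\Pr(i\in U_r))$. They are independent, so
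$$\rho(r)^2\le\frac1{M^2}\sum_k\frac1{e^{q_kr}-1}\le\frac1{M^2}\int_0^\infty\frac{dk}{e^{r\sqrt k/(MY_2)}-1}=\frac{\pi^2}3\,\frac{Y_2^2}{r^2}.$$

**Part (b).** Part (c) gives $\Gamma=\Omega(1+\sqrt M/A)$. For $V\ge2$, assign orthonormal vectors to the regions. Then $\rho(r)^2\ge(1-1/V)^r/V$, and $r=\lfloor V/2\rfloor$ gives $\Gamma=\Omega(\sqrt V)$.

For the upper bound, let $p=1-(1-1/V)^r\ge\frac12\min\{1,r/V\}$ be the probability that a given region is seen. Estimate the mean of each seen region by averaging its per-round sample means. Give that estimate the weight $1/(Vp)$. This rule is unbiased. We split its variance by conditioning on the sequence of regions.

For $V\ge2$, the indicators of the seen regions are exchangeable and non-positively correlated. Their covariance matrix therefore has norm at most $2p(1-p)$. So the variance between regions, which is zero for $V=1$, is at most
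$$\frac{2(1-p)}{Vp}\le\frac2{V(e^{r/V}-1)}\le\frac{4V}{r^2}.$$

Let $X\sim\mathrm{Bin}(r,1/V)$. The variance within regions is at most $\mathbb E[\mathbf 1\{X\ge1\}/X]/(AVp^2)$. The expectation is at most $p$, and also at most $2\,\mathbb E[1/(X+1)]\le2Vp/r$. Using the first bound for $r\le V$ and the second for $r>V$, this variance is at most $4/(Ar)$.

For $r\le3M/A$, we conclude that $r\rho(r)\le2\sqrt V+2\sqrt{3M}/A$. ∎
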